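# Positivity Squares the Fourier Error at an Analytic Edge of the Support

Claude

*Autonomous unpublished manuscript*

A nonnegative function $g$ on the $m$-torus is recovered from its exact Fourier coefficients of order at most $n$ by the nonnegative interpolant $g_n$ of least $L_2$ norm. Suppose that $g=f\phi_+^\alpha$, where $\alpha>-1/2$, $f$ is smooth and positive, and $\phi$ is real-analytic with a nonempty, nonsingular zero set. The Fourier sums of $g$ have error of order $n^{-\alpha-1/2}$. We prove that $n^{2\alpha+1}\|g-g_n\|$ converges, and we express the limit through the pluricomplex Green function of the support. The limit is positive unless $\alpha$ is an odd integer. For a jump, the constant and the shape of the reconstructed edge are given by Bessel functions. For bounded nonnegative $W_2^1$ functions cut off by any closed set whose complement is a union of balls of a fixed radius, the error is $O(1/n)$. No method has a better order on that class, and no linear method does better than $n^{-1/2}$.

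## 1. Introduction

Chui, Deutsch, and Ward [4] characterized the element of least norm in a closed convex cone which satisfies finitely many interpolation conditions $\langle x,x_i\rangle=d_i$. For the cone of positive functions it has the form $(\sum\beta_ix_i)_+\chi_\Omega$ (see also [12]). The factor $\chi_\Omega$ belongs to boundary data: such data force every admissible function to vanish off a set $\Omega$, and the problem moves to that set.

One motivation given in [4] is $L_2$ spectral estimation [2, 6]. Let $\mathbb T^m=\mathbb R^m/2\pi\mathbb Z^m$, and let $\Lambda\subset\mathbb R^m$ be a convex body symmetric about the origin. For $n>0$, let $\mathcal T_n$ be the space of real trigonometric polynomials with frequencies in $n\Lambda$, and let $S_n$ be the orthogonal projection onto it. Given $g\ge0$ in $L_2(\mathbb T^m)$, denote by $g_n$ the solution of

$$\min\{\|u\|\mid u\in K_n\},\qquad K_n=\{u\in L_2(\mathbb T^m)\mid u\ge0,\ S_nu=S_ng\}.$$

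If $g\neq0$, these data are interior, so the factor $\chi_\Omega$ is absent even when $g$ vanishes on a large set. We show that its effect nevertheless appears as $n\to\infty$, and that it changes the order of approximation.

Our first aim is the exact asymptotic error. Let the support $\Omega$ of $g$ have a real-analytic boundary $\Sigma$, and let $g$ be a positive smooth multiple of the power $\alpha>-1/2$ of an analytic defining function. Near $\xi\in\Sigma$ we then have $g\sim a(\xi)\operatorname{dist}(\cdot,\Sigma)^\alpha$ in $\Omega$. Theorem 4.1 states that

$$\lim_{n\to\infty}n^{4\alpha+2}\|g-g_n\|^2=c_\alpha\int_\Sigma \frac{a^2}{\kappa^{4\alpha+2}}\,d\sigma .$$

Here $\kappa$ is the coefficient of the square-root growth of the Green function of $\Omega$ along the outer normal. The constant $c_\alpha$ depends on $\alpha$ alone, and is positive unless $\alpha$ is an odd integer. Apart from those exponents, therefore,

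$$\|g-g_n\|\asymp\|g-S_ng\|^2 .$$

The method is given neither $\Omega$ nor $\alpha$. The error is concentrated in a layer of width $n^{-2}$, whose shape is the same in every dimension. For a jump, $c_0=j^2J_1(j)^2$, where $j$ is the first positive zero of the Bessel function $J_0$.

Our second aim is to remove the smoothness of $\Sigma$ in the case of a jump. Suppose only that $g$ is bounded and vanishes on a union of balls of a fixed radius. Then *every* member of $K_n$ has mass $O(n^{-2})$ on that union (Theorem 5.2). It follows that $g_n$ recovers the corresponding class of truncated bounded $W_2^1$ functions with the optimal order $1/n$ (Theorem 5.3).

Norm convergence of minimum norm estimates was proved by Borwein and Lewis [3]; see also [7]. The bound $\|g-g_n\|\le\|g-S_ng\|$ is elementary, but it shows no gain from the constraint. Gains have been proved for sparse objects [5, 13], and for characteristic functions when an upper bound is imposed as well [11]. We know of no earlier result which improves the order for $g_n$ when $g$ has a jump. Methods which fit an explicit model of finitely many jumps can converge faster for piecewise smooth functions of one variable [1]. Our results concern exact data and singularities on the boundary of the support. We make no claim about noisy data or about jumps between two positive values.

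Several ideas are borrowed. Estimating the error by means of an approximate dual solution is standard in constrained regularization (cf. [14]). Passing to an extremal problem for entire functions goes back to Bernstein's work on $|x|^\alpha$; see [15] for the version on general subsets of the line, where equilibrium densities enter. The growth of polynomials off a support is also the basis of the Christoffel function method [10]. We construct polynomials by the usual $\bar\partial$ method of Hörmander [8].

Section 2 contains the dual problem and its limiting form at an edge, which is solved explicitly for a jump. Section 3 supplies the potential theory. Its main point, Proposition 3.2, is that the growth of the Green function along the real normal controls it from below in a full complex neighborhood. This is what makes the upper and lower bounds of Section 4 agree. Section 5 treats nonsmooth supports, and uses only Lemma 2.1 from the earlier sections.

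## 2. Best Interpolation from the Positive Cone

We write $b_\pm=\max\{\pm b,0\}$, and $A\lesssim B$ when $A/B$ is bounded. For $a\ge0$ and $b\in\mathbb R$, let

$$\Theta(a,b):=a^2-2ab+b_+^2=(a-b_+)^2+2ab_-,\qquad \Phi(p):=\int_{\mathbb T^m}\Theta(g,p).$$

The function $\Theta$ is positively homogeneous of degree two. It is convex in $b$, with derivative $2(b_+-a)$, and

$$(a-b_+)^2\le\Theta(a,b)\le(a-b)^2,\qquad a|b|\le2a^2+\Theta(a,b).\tag{2.0.1}$$

**Lemma 2.1.** *Let $0\ne g\ge0$. Then $g_n=(p_n)_+$ for some $p_n\in\mathcal T_n$, and every $p\in\mathcal T_n$ satisfies*

$$\|g_n-p_+\|^2\le\Phi(p)-\Phi(p_n),\tag{2.1.1}$$

$$\|g-g_n\|^2\le\langle g-p,\,g-g_n\rangle.\tag{2.1.2}$$

*Proof.* A nonzero trigonometric polynomial vanishes only on a null set. Hence the representation is a case of [4, Theorem 3.2], which gives it whenever the interpolation functions are linearly independent over the union of the supports of the admissible functions. Since $\langle g,p\rangle=\langle g_n,p\rangle$,

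$$\Phi(p)=\|g\|^2-\|g_n\|^2+\int\Theta(g_n,p).$$

The last integral vanishes for $p=p_n$, and (2.1.1) follows. Finally, $\langle g_n,g-g_n\rangle\ge0$ by minimality, while $\langle p,g-g_n\rangle=0$. This gives (2.1.2). ∎

Thus $p_n$ minimizes $\Phi$ over $\mathcal T_n$. We next study the problem obtained by magnifying an edge by the factor $n^2$. Fix $\alpha>-1/2$, and let $s_+^\alpha$ mean $s^\alpha$ for $s>0$ and $0$ otherwise.

**Definition 2.2.** For $\tau>0$, let $\mathcal B_\tau$ be the space of entire functions $F$, real on $\mathbb R$, such that for some $M$

$$|F(s)|\le M(1+|s|)^Me^{\tau|\operatorname{Im}\sqrt s|},\qquad s\in\mathbb C.$$

Put

$$I(F):=\int_{\mathbb R}\Theta(s_+^\alpha,F(s))\,ds,\qquad\gamma:=\inf_{\mathcal B_1}I .$$

Call $F$ *regular* if $F(s)<0$ for all large negative $s$, and $F(s)-s^\alpha$ decreases faster than every power as $s\to+\infty$.

The substitution $F\mapsto\tau^{-2\alpha}F(\tau^2\,\cdot)$ maps $\mathcal B_1$ onto $\mathcal B_\tau$, preserves regularity, and multiplies $I$ by $\tau^{-4\alpha-2}$. Hence

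$$\inf_{\mathcal B_\tau}I=\tau^{-4\alpha-2}\gamma.\tag{2.2.1}$$

**Lemma 2.3.** *Let $R_n\to\infty$, and let $F_n$ be entire and real on $\mathbb R$. Suppose that*

$$|F_n(x^2)|\le\exp\big(o(R_n)+\tau|\operatorname{Im}x|\big)\quad\text{uniformly for }|x|\le R_n .$$

*Suppose also that $\int_0^{R_n^2}\Theta(w_n,F_n)\,ds\le M$, where $M^{-1}s^\alpha\le w_n(s)\le Ms^\alpha$. Then a subsequence of $(F_n)$ converges locally uniformly to a member of $\mathcal B_\tau$.*

*Proof.* By (2.0.1), $\int_0^Ts^\alpha|F_n|\,ds\lesssim(1+T)^{2\alpha+1}$ for $T\le R_n^2$. Take an integer $l\ge2\alpha+1$ and put $G_n(x)=\int_0^xy^lF_n(y^2)\,dy$. Then $|G_n(x)|\lesssim(1+|x|)^{2l}$ on $[-R_n,R_n]$.

Consider $G_n(x)e^{i\tau x}(x+i)^{-2l}$ in the upper half-disc of radius $R_n$. It is uniformly bounded on the diameter, and its modulus is at most $e^{o(R_n)}$ on the arc. On a fixed compact set the harmonic measure of the arc is $O(1/R_n)$. By the two-constants theorem and symmetry, $(G_n)$ is a normal family, and each limit $G$ satisfies

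$$|G(x)|\lesssim(1+|x|)^{2l}e^{\tau|\operatorname{Im}x|}.$$

Cauchy's estimate gives the same bound for $G'$. Since $F_n(x^2)=x^{-l}G_n'(x)$, the result follows, the convergence near $0$ being given by the maximum principle. ∎

**Lemma 2.4.** *The following statements hold:*

(1) *$\gamma<\infty$, and $I$ has a unique minimizer $F_\alpha$ in $\mathcal B_1$.*

(2) *$\|F_+-(F_\alpha)_+\|_{L_2(\mathbb R)}^2\le2(I(F)-\gamma)$ for $F\in\mathcal B_1$.*

(3) *$\gamma$ is the infimum of $I$ over the regular members of $\mathcal B_1$.*

(4) *Let $E_\alpha:=(F_\alpha)_+-s_+^\alpha$ and $c_\alpha:=\int_{\mathbb R}E_\alpha^2$. Then $c_\alpha<\infty$, and $c_\alpha=0$ if and only if $\alpha$ is an odd integer.*

*Proof.* Take an even real Schwartz function $\omega$ of integral one, whose Fourier transform is supported in $[-1,1]$ and is constant near $0$. Define $Q$ by $Q(x^2)=(|\cdot|^{2\alpha}*\omega)(x)$. Then $Q\in\mathcal B_1$. All moments of $\omega$ of positive order vanish, so Taylor's formula shows that $Q(s)-s^\alpha$ decreases rapidly at $+\infty$.

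Next take a smooth even probability density $\beta$ with support $[-1/2,1/2]$, and define $B$ by

$$B(x^2)=\Big(\int\beta(t)\cos tx\,dt\Big)^2.$$

Then $B\in\mathcal B_1$ and $B(0)=1$. On $[0,\infty)$ the function $B$ takes values in $[0,1]$ and decreases faster than every power. For $s<0$ and each fixed $\theta<1$,

$$e^{\theta\sqrt{|s|}}\lesssim B(s)\le e^{\sqrt{|s|}}.\tag{2.4.1}$$

(1), (2) The function $Q(s)-B(4s)$ is a regular member of $\mathcal B_2$, so $\gamma<\infty$ by (2.0.1) and (2.2.1). Lemma 2.3 applies to a minimizing sequence if the $R_n$ are chosen large enough, and Fatou's lemma gives a minimizer $F_\alpha$. Integrating

$$\tfrac12\Theta(a,b)+\tfrac12\Theta(a,b')-\Theta\big(a,\tfrac12(b+b')\big)\ge\tfrac14(b_+-b'_+)^2$$

gives (2). Since $s_+^\alpha\notin L_2$, a minimizer is positive somewhere. Uniqueness now follows from (2) and analyticity.

(3) Fix $\tau>1$ and $\varepsilon>0$. For $0<\sqrt\eta\le(\tau-1)/2$, put

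$$F^{\varepsilon,\eta}(s)=B(\eta s)F_\alpha(s)+(1-B(\eta s))Q(s)-\varepsilon B(\tau^2s).$$

By (2.4.1), this is a regular member of $\mathcal B_\tau$, negative on a half-line which does not depend on $\eta$.

For $s>0$, convexity bounds the integrand of $I(F^{\varepsilon,\eta})$ by the sum of those of $F_\alpha-\varepsilon B(\tau^2\cdot)$ and $Q-\varepsilon B(\tau^2\cdot)$. These are integrable on $(0,\infty)$, because $B$ decreases rapidly and $\partial_b\Theta$ has polynomial growth along the functions concerned. By dominated convergence,

$$\lim_{\varepsilon\to0}\lim_{\eta\to0}I(F^{\varepsilon,\eta})=\lim_{\varepsilon\to0}I\big(F_\alpha-\varepsilon B(\tau^2\cdot)\big)=\gamma.$$

Now rescale to $\mathcal B_1$ and let $\tau\to1$.

(4) We have $c_\alpha\le\gamma$. If $c_\alpha=0$, the entire function $F_\alpha$ equals $s^\alpha$ for $s>0$ and is nonpositive for $s<0$. Hence $\alpha$ is an odd integer. Conversely, $I(s^\alpha)=0$ for such $\alpha$. ∎

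### Example (A Jump)

**Proposition 2.5.** *Let $j=2.4048\ldots$ be the first positive zero of $J_0$. Then*

$$F_0(s)=1-\int_0^1J_0\big(t\sqrt{s+j^2}\big)\,jJ_1(jt)\,dt,\qquad c_0=j^2J_1(j)^2=1.558\ldots.\tag{2.5.1}$$

*On the real line, $F_0(s)$ has the sign of $s+j^2$.*

*Proof.* Let $F^*$ be the function on the right of the first formula. It belongs to $\mathcal B_1$. The weight $jJ_1(jt)$ is positive on $(0,1)$ and has integral $1-J_0(j)=1$. Also $J_0<1$ at nonzero real points, and $J_0>1$ at nonzero imaginary points. So $F^*(s)$ has the sign of $s+j^2$.

Regard functions of $s>-j^2$ as radial functions of $y\in\mathbb R^2$, with $|y|^2=s+j^2$. Then $ds$ corresponds to $dy/\pi$. The indicator of the disc $|y|<j$ has Fourier transform $2\pi jJ_1(jt)/t$ at radius $t$. Thus $1-F^*$ is the orthogonal projection of this indicator onto the space $Y$ of $L_2$ functions with spectrum in the unit disc. The remainder is $E^*=F^*_+-\chi_{(0,\infty)}$.

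If $F\in\mathcal B_1$ is regular, then $1-F(y\cdot y-j^2)$ belongs to $Y$. This follows from the Paley–Wiener theorem and the inequality $|\operatorname{Im}\sqrt{y\cdot y}|\le|\operatorname{Im}y|$ on $\mathbb C^2$. Since $E^*=0$ for $s<-j^2$, convexity gives

$$I(F)\ge I(F^*)+2\int E^*(F-F^*)\,ds=I(F^*).$$

By Lemma 2.4, $F^*=F_0$. Plancherel's theorem and the identity $(J_0^2+J_1^2)'(x)=-2J_1(x)^2/x$ yield

$$c_0=2j^2\int_1^\infty J_1(jt)^2\,\frac{dt}t=j^2J_1(j)^2.\qquad∎$$

## 3. The Green Function of the Support

In this section and the next, $\phi$ is real-analytic on $\mathbb T^m$, the set $\Sigma=\{\phi=0\}$ is nonempty, and $\nabla\phi\ne0$ on $\Sigma$. We put $\Omega=\{\phi\ge0\}$ and denote the inner unit normal by $\nu$. For $m=1$, $\Omega$ may be any finite union of disjoint nondegenerate closed arcs.

Let $X=\mathbb C^m/2\pi\mathbb Z^m$ and $h(y)=\max_{\lambda\in\Lambda}\lambda\cdot y$. Let $\mathcal L$ consist of the plurisubharmonic functions $v$ on $X$ such that $v\le0$ on $\Omega$ and $v(z)-h(\operatorname{Im}z)$ is bounded above. The *Green function* of $\Omega$ is

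$$V:=\sup\{v\mid v\in\mathcal L\}.$$

It is the periodic form of the Siciak–Zaharjuta extremal function [9]. The definition gives $V(\bar z)=V(z)\ge h(\operatorname{Im}z)$ and

$$|p(z)|\le e^{nV(z)}\max_\Omega|p|,\qquad p\in\mathcal T_n.\tag{3.0.1}$$

For $m=1$, $\Lambda=[-1,1]$, and $\Omega=[-\beta,\beta]$, the maximum principle identifies $V$ with

$$V_\beta(z)=\log\big|w+\sqrt{w^2-1}\big|,\qquad w=\frac{2\cos z-1-\cos\beta}{1-\cos\beta},\tag{3.0.2}$$

the root being chosen so that $V_\beta\ge0$.

We shall unfold the edge of $\Omega$ by passing to the compact set

$$\widehat\Omega=\{(x,\zeta)\in\mathbb T^m\times\mathbb R\mid\zeta^2=\phi(x)\}.$$

At its points, $\lambda=0$ is a simple root of

$$\phi(z+\lambda\nabla\phi(z))=(1-\lambda)\zeta^2,$$

because $|\nabla\phi|^2+\zeta^2>0$. Hence the equation has a unique small root $\lambda(z,\zeta)$, holomorphic on a small complex neighborhood $U$ of $\widehat\Omega$. Put

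$$\Gamma(z,\zeta):=z+\lambda(z,\zeta)\nabla\phi(z).$$

This map is even in $\zeta$, it takes *all* real points of $U$ into $\Omega$, and $\Gamma(z,\zeta)=z$ whenever $\zeta^2=\phi(z)$.

The arguments in the next lemma are standard. The use of translations to prove continuity is usually attributed to Błocki.

**Lemma 3.1.** (1) *$V$ is continuous and plurisubharmonic, $V-h(\operatorname{Im}z)$ is bounded, and $V$ vanishes exactly on $\Omega$. Near $\Omega$,*

$$V(z)\lesssim|\operatorname{Im}z|+|\operatorname{Im}\sqrt{\phi(z)}|\lesssim\operatorname{dist}(z,\Omega)^{1/2}.\tag{3.1.1}$$

(2) *Let $r,r'>0$, and let $v$ be plurisubharmonic near $\{V\le r\}$. If $v\le0$ on $\Omega$ and $v\le r'$ on $\{V\le r\}$, then $v\le(r'/r)V$ on $\{V\le r\}$.*

(3) *$|\operatorname{Im}\sqrt\phi|\lesssim V$ near $\Omega$.*

*Proof.* (1) After a translation, $\Omega$ contains a cube $[-\beta,\beta]^m$. The maximum principle, applied in one variable at a time, gives $v(z)\le\sum_ih(e_i)V_\beta(z_i)$ for $v\in\mathcal L$. So $v\le M$ on $\mathbb T^m$, with $M$ independent of $v$. The Phragmén–Lindelöf principle on the lines $w\mapsto x+wy$, with $x,y$ real, then gives $v\le M+h(\operatorname{Im}z)$.

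The functions $v\circ\Gamma$ are thus uniformly bounded above, and they are nonpositive at real points. The two-constants theorem on half-discs shows that $v(\Gamma(Z))\lesssim|\operatorname{Im}Z|$ near $\widehat\Omega$. Taking $Z=(z,\sqrt{\phi(z)})$ proves (3.1.1).

Consequently there is an $M'$ such that $v(\cdot+b)-M'|b|^{1/2}\in\mathcal L$ for all $v\in\mathcal L$ and small $b\in\mathbb C^m$. Hence $V$ is continuous, and therefore plurisubharmonic. It is positive at nonreal points since $V\ge h(\operatorname{Im}z)$. It is positive on $\mathbb T^m\setminus\Omega$ by (3.0.1) and the Weierstrass theorem.

(2) The function equal to $\max\{V,(r/r')v\}$ on $\{V<r\}$, and to $V$ elsewhere, belongs to $\mathcal L$.

(3) The function $|\operatorname{Im}\sqrt s|$ is subharmonic on $\mathbb C$, so (2) applies. ∎

In particular, the sets $\{V\le r\}$ form a base of neighborhoods of $\Omega$ in $X$. In the next statement, limits are taken over points where the denominator is nonzero.

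**Proposition 3.2.** *There is a positive continuous function $\kappa$ on $\Sigma$ such that*

$$\kappa(\xi)=\lim_{\mathbb C\ni w\to0}\frac{V(\xi+w^2\nu)}{|\operatorname{Im}w|}=|\nabla\phi(\xi)|^{1/2}\liminf_{X\ni z\to\xi}\frac{V(z)}{|\operatorname{Im}\sqrt{\phi(z)}|}.\tag{3.2.1}$$

*In particular, $V(\xi-t\nu)\sim\kappa(\xi)\sqrt t$ as $t\downarrow0$, and $\kappa$ does not depend on the choice of $\phi$.*

*Proof.* Denote the lower limit in (3.2.1) by $\mu(\xi)$. It is lower semicontinuous on $\Sigma$, and it is positive and finite by Lemma 3.1. The function $W=V\circ\Gamma$ is bounded and plurisubharmonic on $U$, and vanishes at real points. Fix $\xi\in\Sigma$ and $k>\mu(\xi)$.

*Claim.* $W(x,\zeta)\le k|\operatorname{Im}\zeta|$ for all real $x$ near $\xi$ and all small complex $\zeta$.

Choose $\mu(\xi)<k_1<k_2<k_3<k$ and a small $r>0$. For small $b\in\mathbb R^{m+1}$, define

$$v_b(z)=\max_\pm W\big((z,\pm\sqrt{\phi(z)})+b\big)$$

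near $\{V\le r\}$. This function is continuous. It is plurisubharmonic off the analytic set $\{\phi=0\}$, and hence everywhere. It vanishes on $\Omega$, and $v_0=V$. By uniform continuity and Lemma 3.1(2), there is an $\eta>0$ such that

$$v_b\le(k_2/k_1)V\quad\text{on }\{V\le r\},\qquad|b|\le4\eta.\tag{3.2.2}$$

There are points $z$, arbitrarily close to $\xi$, with $V(z)<k_1t$, where $t=\operatorname{Im}\sqrt{\phi(z)}>0$. Put $y=\operatorname{Im}z$. Since $h(y)\le V(z)$, we have $|y|\le Mt$ with $M$ fixed. The points

$$\big(z,\sqrt{\phi(z)}\big)\quad\text{and}\quad\big(\bar z,-\overline{\sqrt{\phi(z)}}\big)$$

have imaginary parts $(y,t)$ and $(-y,t)$. Their real parts are within $\eta$ of $Z_0=(\xi,0)$. Applying (3.2.2) at $z$ and at $\bar z$, we obtain

$$W\big(Z+i(\pm y,t)\big)\le k_2t\qquad\text{for real }Z,\ |Z-Z_0|\le3\eta .$$

Now let $Z$ be real with $|Z-Z_0|\le2\eta$. Consider the subharmonic function $w\mapsto W(Z+(wy,it))$ on the rectangle $|\operatorname{Im}w|\le1$, $|\operatorname{Re}w|\le\eta/(Mt)$. It is at most $k_2t$ on the horizontal sides. The vertical sides have harmonic measure $O(e^{-c/t})$ at $0$, with $c>0$ fixed. So, if $t$ is small enough,

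$$W(Z+(0,it))\le k_3t.$$

Finally, let $x$ be real with $|x-\xi|\le\eta$. The function $W(x,\zeta)-k_3\operatorname{Im}\zeta$ is nonpositive on the horizontal sides of the rectangle $0\le\operatorname{Im}\zeta\le t$, $|\operatorname{Re}\zeta|\le\eta$. At points with $|\operatorname{Re}\zeta|\le\eta/2$, the vertical sides have harmonic measure $O(t^{-1}e^{-c/t}\operatorname{Im}\zeta)$. Fixing $z$ with $t$ sufficiently small, we get $W(x,\zeta)\le k\operatorname{Im}\zeta$ there. Since $W$ is even in $\zeta$, the claim follows.

For $\xi'\in\Sigma$ we have $\Gamma(\xi',\zeta)=\xi'+w^2\nu(\xi')$, where

$$w=|\nabla\phi(\xi')|^{-1/2}\zeta+O(\zeta^3),\qquad\sqrt{\phi(\Gamma(\xi',\zeta))}=\zeta+O(\zeta^3).$$

Both functions are holomorphic in $\zeta$ and real for real $\zeta$. Their imaginary parts are therefore asymptotic to $|\nabla\phi(\xi')|^{-1/2}\operatorname{Im}\zeta$ and $\operatorname{Im}\zeta$. For $\xi'$ near $\xi$, the claim gives

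$$\mu(\xi')\le\liminf_{\zeta\to0}\frac{W(\xi',\zeta)}{|\operatorname{Im}\zeta|}\le\limsup_{\zeta\to0}\frac{W(\xi',\zeta)}{|\operatorname{Im}\zeta|}\le k.$$

Thus $\mu$ is also upper semicontinuous. Taking $\xi'=\xi$ and letting $k\downarrow\mu(\xi)$ proves (3.2.1). ∎

The next lemma converts holomorphic functions into polynomials, and controls the sign of these polynomials away from $\Omega$.

**Lemma 3.3.** *Let $H_n$ be holomorphic on a fixed neighborhood of $\mathbb T^m$ in $X$, and real on $\mathbb T^m$. Let $0<\theta<\theta'$, and suppose that $|H_n|\le n^Me^{\theta nV}$ on a fixed complex neighborhood of $\Omega$ for large $n$. Then there are $c>0$, a neighborhood $N$ of $\Omega$ in $\mathbb T^m$, and $q_n\in\mathcal T_{\theta'n}$ such that, for large $n$,*

$$|q_n-H_n|\le e^{-cn}\ \text{ on }N,\qquad q_n\le(H_n)_++e^{-cn}\ \text{ on }\mathbb T^m.$$

*Proof.* We use the following result [8, Theorem 4.4.2]. Let $\Psi$ be plurisubharmonic on a pseudoconvex open subset of $\mathbb C^m$, and let $\beta$ be a $\bar\partial$-closed $(0,1)$-form with $\int|\beta|^2e^{-\Psi}<\infty$. Then $\bar\partial v=\beta$ has a solution with

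$$\int|v|^2e^{-\Psi}(1+|w|^2)^{-2}\le\int|\beta|^2e^{-\Psi}.$$

We identify $X$ with $(\mathbb C\setminus\{0\})^m$ through $w_l=e^{iz_l}$.

Choose $\theta<\theta_1<\theta_2<\theta'$ and a small $r>0$. Let $\chi$ be smooth, supported in $\{V<r\}$, and equal to $1$ on $\{V\le r/2\}$. Taking $\beta=H_n\bar\partial\chi$ and $\Psi=2\theta_1nV$, we obtain $v_n$ with

$$\int_X|v_n|^2e^{-2\theta_1nV-2M_1h(\operatorname{Im}z)}\lesssim n^{2M}e^{-(\theta_1-\theta)rn},\tag{3.3.1}$$

where $M_1$ is independent of $n$. The function $\chi H_n-v_n$ is holomorphic on $X$. By (3.3.1), Lemma 3.1(1), and Parseval's formula in $\operatorname{Re}z$, its frequencies lie in $(\theta_1n+M_1)\Lambda$.

Put $r'=(\theta_1-\theta)r/(4\theta_1)$. On $\{V<r'\}$ the function $v_n$ is holomorphic, and its $L_2$ norm is exponentially small. So it is uniformly exponentially small on $\{V\le r'/2\}$. Let $\tilde q_n$ be the real part of $\chi H_n-v_n$ on $\mathbb T^m$. For large $n$, we have $\tilde q_n\in\mathcal T_{\theta_2n}$, and $\tilde q_n-H_n$ is exponentially small on a fixed open neighborhood $N_1\subset\mathbb T^m$ of $\Omega$.

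It remains to correct the sign outside $N_1$. On $\mathbb T^m$, put

$$V_0=\sup\Big\{l^{-1}\log|u|\ \Big|\ l>0,\ u\in\mathcal T_l,\ \max_\Omega|u|\le1\Big\}.$$

Then $0\le V_0\le V$. The translation argument of Lemma 3.1 shows that $V_0$ is continuous, and the Weierstrass theorem shows that it is positive off $\Omega$. Also $|\tilde q_n|\le2n^Me^{\theta_2nV_0}$.

By compactness, there are $\varepsilon>0$ and finitely many pairs $(l_i,u_i)$ as in the definition of $V_0$ such that

$$\max_i\frac{\theta'}{l_i}\log|u_i|>\theta_2V_0+2\varepsilon\qquad\text{on }\mathbb T^m\setminus N_1.$$

The polynomial

$$b_n=e^{-\varepsilon n}\sum_iu_i^{2\lfloor\theta'n/(2l_i)\rfloor}$$

is nonnegative and belongs to $\mathcal T_{\theta'n}$. For large $n$ it exceeds $|\tilde q_n|$ outside $N_1$. It is exponentially small on $N=N_1\cap\{\theta'V_0<\varepsilon/2\}$. Take $q_n=\tilde q_n-b_n$. ∎

## 4. Best Interpolation at an Analytic Edge

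Let $\phi$ be as in Section 3, let $\alpha>-1/2$, and let

$$g=f\phi_+^\alpha,\qquad 0<f\in C^\infty(\mathbb T^m).\tag{4.0.1}$$

Put $a=f|\nabla\phi|^\alpha$ on $\Sigma$, so that $g(\xi+t\nu)\sim a(\xi)t^\alpha$ as $t\downarrow0$. Let $\sigma$ be surface measure on $\Sigma$ (counting measure if $m=1$).

Fix $\delta>0$ so small that $(\xi,t)\mapsto\xi+t\nu(\xi)$, $|t|<\delta$, parametrizes a collar of $\Sigma$ on which both the Jacobian and $\phi/t$ lie between positive constants. For $E\in L_2(\mathbb R)$ and a positive continuous function $k$ on $\Sigma$, define the *layer*

$$L_n[E,k](\xi+t\nu):=a(\xi)\,(k(\xi)n)^{-2\alpha}\,E\big(k(\xi)^2n^2t\big),\qquad|t|<\delta,$$

and extend it by zero. The Jacobian tends to $1$ as $t\to0$, so

$$n^{4\alpha+2}\|L_n[E,k]\|^2\to\|E\|_{L_2(\mathbb R)}^2\,A(k),\qquad A(k):=\int_\Sigma a^2k^{-4\alpha-2}\,d\sigma.\tag{4.0.2}$$

We can now state the main result.

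**Theorem 4.1.** *Let $g$ be given by (4.0.1), let $E_\alpha$ and $c_\alpha$ be as in Lemma 2.4, and let $\kappa$ be as in Proposition 3.2. Then*

$$\big\|g_n-g-L_n[E_\alpha,\kappa]\big\|=o(n^{-2\alpha-1}).\tag{4.1.1}$$

*Consequently,*

$$\lim_{n\to\infty}n^{4\alpha+2}\|g-g_n\|^2=c_\alpha\int_\Sigma a^2\kappa^{-4\alpha-2}\,d\sigma.\tag{4.1.2}$$

The proof rests on matching lower and upper bounds for the dual problem.

**Lemma 4.2.** $\liminf_n n^{4\alpha+2}\Phi(p_n)\ge\gamma A(\kappa)$.

*Proof.* We first bound $m_n=\max_\Omega|p_n|$. Since $\Phi(p_n)\le\Phi(0)=\|g\|^2$, (2.0.1) gives $\int g|p_n|\le3\|g\|^2$. By (3.0.1), (3.1.1), and Cauchy's estimate, $|\nabla p_n|\lesssim n^2m_n$ within distance $n^{-2}$ of $\Omega$. Hence $|p_n|\ge m_n/2$ on a ball of radius $cn^{-2}$ centered in $\Omega$. The integral of $g$ over such a ball is bounded below by a fixed negative power of $n$. Thus $m_n\le n^M$ for some $M$ and all large $n$.

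Fix $\xi\in\Sigma$, and put

$$w_n(s)=n^{2\alpha}g(\xi+sn^{-2}\nu),\qquad Q_n(s)=n^{2\alpha}p_n(\xi+sn^{-2}\nu).$$

Let $I_n(\xi)$ be the integral of $\Theta(w_n,Q_n)$ over $|s|<\delta n^2$, weighted by the Jacobian of the collar at $(\xi,s/n^2)$. Then

$$n^{4\alpha+2}\Phi(p_n)\ge\int_\Sigma I_n\,d\sigma.\tag{4.2.1}$$

Suppose that $\liminf I_n(\xi)$ is finite, and pass to a subsequence which realizes it. Let $\tau>\kappa(\xi)$. By (3.0.1) and (3.2.1), there is an $r\in(0,\sqrt\delta)$ such that

$$|Q_n(x^2)|\le n^{M+2\alpha}e^{\tau|\operatorname{Im}x|},\qquad|x|\le rn.$$

By Lemma 2.3, a further subsequence converges to some $Q\in\mathcal B_\tau$. Also $w_n(s)\to a(\xi)s_+^\alpha$. Fatou's lemma and (2.2.1) give

$$\liminf_nI_n(\xi)\ge a(\xi)^2\,I\big(Q/a(\xi)\big)\ge a(\xi)^2\tau^{-4\alpha-2}\gamma.$$

Let $\tau\downarrow\kappa(\xi)$, and apply Fatou's lemma to (4.2.1). ∎

**Lemma 4.3.** *Let $F\in\mathcal B_1$ be regular, and put $E=F_+-s_+^\alpha$. Let $b$ be a positive trigonometric polynomial such that $k:=(b|\nabla\phi|)^{1/2}<\kappa$ on $\Sigma$. Then there are $\tilde p_n\in\mathcal T_n$ with*

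$$n^{4\alpha+2}\Phi(\tilde p_n)\to I(F)A(k),\qquad\big\|(\tilde p_n)_+-g-L_n[E,k]\big\|=o(n^{-2\alpha-1}).$$

*Proof.* We first adjust the defining function. Put $\phi_1=b\phi$, and choose $\theta_0<\theta<\theta'<1$ with $k<\theta_0\kappa$. Proposition 3.2, applied to $\phi_1$, gives $|\operatorname{Im}\sqrt{\phi_1}|\le\theta_0V$ on an open complex neighborhood $U_0$ of $\Sigma$. Lemma 3.1(3) gives $|\operatorname{Im}\sqrt{\phi_1}|\le M_0V$ near all of $\Omega$.

Let $T(\zeta)=\zeta e^{-\lambda\zeta^2}$ with $\lambda>0$. Then $|T'|\le1$ on $\mathbb R$. For large $\lambda$, we also have $|T'(\sqrt{\phi_1})|<\theta_0/M_0$ on the compact set $\Omega\setminus U_0$. Fix such a $\lambda$, and put

$$\psi=T(\sqrt{\phi_1})^2=\phi_1e^{-2\lambda\phi_1}.$$

On bounded sets, $|\operatorname{Im}T(\zeta)|\le(|T'(\operatorname{Re}\zeta)|+o(1))|\operatorname{Im}\zeta|$ as $\operatorname{Im}\zeta\to0$. Hence

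$$|\operatorname{Im}\sqrt\psi|\le\theta V$$

on a complex neighborhood of $\Omega$. Moreover $g=f_1\psi_+^\alpha$ with $f_1$ smooth and positive, and on $\Sigma$ we have $|\nabla\psi|=k^2$ and $f_1=ak^{-2\alpha}$.

The functions $H_n=n^{-2\alpha}F(n^2\psi)$ therefore satisfy the hypothesis of Lemma 3.3. Let $q_n$ and $N$ be given by that lemma. Choose $f_n\in\mathcal T_{(1-\theta')n}$ such that $f_n-f_1$ tends to zero uniformly, faster than every power of $n$. Put $\tilde p_n=f_nq_n\in\mathcal T_n$.

Since $F$ is regular, $H_n<0$ outside $N$ for large $n$. Also $H_n$ on $\Omega$, and $(H_n)_+$ on $\mathbb T^m$, are bounded by a power of $n$. It follows that $\tilde p_n-f_1H_n$ on $\Omega$, and $(\tilde p_n)_+-(f_1H_n)_+$ on $\mathbb T^m$, tend to zero uniformly and faster than every power. So we may replace $\tilde p_n$ by $f_1H_n$ in both assertions.

Write $\Theta_F(s)=\Theta(s_+^\alpha,F(s))$. This function is integrable and decreases rapidly at $\pm\infty$. By homogeneity and the coarea formula,

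$$n^{4\alpha+2}\Phi(f_1H_n)=n^2\int f_1^2\,\Theta_F(n^2\psi)\to I(F)\int_\Sigma\frac{f_1^2}{|\nabla\psi|}\,d\sigma=I(F)A(k).$$

Next, $(f_1H_n)_+-g=n^{-2\alpha}f_1E(n^2\psi)$. Both this function and $L_n[E,k]$ have norm $o(n^{-2\alpha-1})$ outside any fixed collar. In a thin collar we have

$$n^2\psi(\xi+sn^{-2}\nu)=k(\xi)^2s+O(s^2/n^2).$$

So their difference would have norm $o(n^{-2\alpha-1})$ there if $E$ were continuous with compact support. The same holds for our $E$ by density, because in that collar both expressions are linear in $E$ and have norm $\lesssim n^{-2\alpha-1}\|E\|_{L_2(\mathbb R)}$. ∎

*Proof of Theorem 4.1.* Let $F$, $E$, and $k$ be as in Lemma 4.3. By (2.1.1) and Lemmas 4.2 and 4.3,

$$\limsup_n n^{4\alpha+2}\big\|g_n-g-L_n[E,k]\big\|^2\le I(F)A(k)-\gamma A(\kappa).\tag{4.1.3}$$

Since $\kappa$ is continuous and positive, we may choose $b$ so that $k$ tends to $\kappa$ uniformly from below. By Lemma 2.4(3) we may let $I(F)\to\gamma$, and then $E\to E_\alpha$ in $L_2(\mathbb R)$ by Lemma 2.4(2).

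The right side of (4.1.3) then tends to zero. So does

$$\limsup_nn^{2\alpha+1}\big\|L_n[E,k]-L_n[E_\alpha,\kappa]\big\|,$$

by the continuity of dilations in $L_2(\mathbb R)$. This proves (4.1.1), and (4.1.2) follows from (4.0.2). ∎

**Corollary 4.4.** *Let $g$ be given by (4.0.1). If $\alpha$ is not an odd integer, then*

$$\|g-g_n\|\asymp n^{-2\alpha-1}\asymp\|g-S_ng\|^2.$$

*If $\alpha$ is an odd integer, then $\|g-g_n\|$ decreases faster than every power of $n$.*

*Proof.* Take an integer $l>\alpha+1/2$. Computing differences in the collar shows that the $L_2$ modulus of smoothness satisfies $\omega_l(g,t)\asymp t^{\alpha+1/2}$. Jackson's theorem gives $\|g-S_ng\|\lesssim n^{-\alpha-1/2}$. Bernstein's inequality, applied to the dyadic blocks of $S_ng$, then gives

$$\omega_l(g,t)\lesssim\|g-S_ng\|+(nt)^ln^{-\alpha-1/2}.$$

Taking $t=\varepsilon/n$ with $\varepsilon$ small shows that $\|g-S_ng\|\asymp n^{-\alpha-1/2}$. The first assertion follows from (4.1.2) and Lemma 2.4(4).

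If $\alpha$ is odd, then $g=(f\phi^\alpha)_+$ and $f\phi^\alpha$ is smooth. For every $p\in\mathcal T_n$,

$$\|g-g_n\|^2\le\Phi(p_n)\le\Phi(p)\le\|f\phi^\alpha-p\|^2.\qquad∎$$

### An Example of Theorem 4.1

Let $m=1$, $\Lambda=[-1,1]$, and $g=\chi_{[-\beta,\beta]}$ with $0<\beta<\pi$. From (3.0.2), $\kappa^2=4\cot(\beta/2)$ at both endpoints. Hence

$$\|g-g_n\|^2\sim\frac{j^2J_1(j)^2\tan(\beta/2)}{2n^2},\qquad\text{whereas}\qquad\|g-S_ng\|^2\sim\frac2{\pi n}.$$

In the sense of (4.1.1), the shape of $g_n$ at signed inward distance $t$ from an endpoint is $(F_0)_+(\kappa^2n^2t)$, with $F_0$ given by (2.5.1). This profile takes the place of the sine integral of the Gibbs phenomenon. It vanishes beyond the distance $j^2\tan(\beta/2)/(4n^2)$ outside the arc.

## 5. Best Interpolation for a Nonsmooth Support

The main results of this section are Theorems 5.2 and 5.3. Fix $0<R\le1$. Let $\Omega\subset\mathbb T^m$ now be any closed set whose complement is a (possibly empty) union of open balls of radius $R$. Every convex body in $[-1,1]^m$ has this property, and so does every closed $C^2$ domain for a suitable $R$. The property is preserved by arbitrary intersections. Throughout, $n\ge1$, and the implied constants depend only on $m$, $\Lambda$, and $R$.

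We replace the squared distance by the trigonometric polynomial

$$D(x)=\sum_{i=1}^m2(1-\cos x_i).$$

For small $r>0$, regard $B=\{D\le r^2\}$ as a convex body in $\mathbb R^m$. The Hessian of $D$ has its eigenvalues in $[1,2]$ near $B$, and $B/r$ tends smoothly to the unit ball as $r\to0$. Fix $r$ so small that the principal radii of curvature of $2B$ are less than $R/2$. By Blaschke's rolling theorem, an open ball of radius $R$ is then a union of translates of $2B$. Put

$$Z=\{z\in\mathbb T^m\mid(z+B)\cap\Omega=\varnothing\}.$$

Then $D(x-z)>r^2$ for $x\in\Omega$ and $z\in Z$.

**Lemma 5.1.** (1) *For $x\notin\Omega$ and small $t>0$,*

$$\operatorname{meas}\{z\in Z\mid D(x-z)\le r^2+t\}\gtrsim t^{(m+1)/2}.$$

(2) *For all $t>0$,*

$$\operatorname{meas}\{(x,z)\in\Omega\times Z\mid D(x-z)\le r^2+t\}\lesssim t^{(m+3)/2}.$$

*Proof.* (1) Write $x=z_0+2w$, where $w\in B$ and $z_0+2B$ misses $\Omega$. The point $z=z_0+w+e$ belongs to the set in question provided that

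$$D(w+e)\le r^2,\qquad D(w-e)\le r^2+t.$$

If $D(w)\le r^2/2$, these hold for all $e$ in a fixed ball. Otherwise $|\nabla D(w)|\asymp1$. Since $D(w\pm e)\le D(w)\pm\nabla D(w)\cdot e+|e|^2$, they then hold whenever

$$|e|^2\le t/4,\qquad-3t/4\le\nabla D(w)\cdot e\le-t/4.$$

This set of vectors $e$ has the required measure.

(2) We may assume that $t$ is small. Make the measure-preserving substitution $x=y+v/2$, $z=y-v/2$, where $v$ lies in the shell $r^2<D(v)\le r^2+t$. If $(y,v)$ and $(y+d,v')$ represent two pairs $(x,z)$ and $(x',z')$ of the set, then

$$r^2<D(x-z')=D\big(\tfrac12(v+v')-d\big).\tag{5.1.1}$$

For $d=0$, strong convexity bounds the right side by $r^2+t-|v-v'|^2/8$. So, for fixed $y$, the vector $v$ ranges over a subset of the shell of diameter at most $\sqrt{8t}$. Such a set has measure $\lesssim t^{(m+1)/2}$.

It remains to show that the midpoints $y$ form a set of measure $\lesssim t$. Cover the shell by a bounded number of balls of a fixed small radius $\rho$. We may arrange that on the double of each ball $e\cdot\nabla D\ge r/2$, for a unit vector $e$ depending on the ball. If $v,v'$ lie in the same ball and $d=se$ with $0<s\le\rho$, then (5.1.1) gives $r^2<r^2+t-sr/2$. Hence the midpoints associated with this ball meet each segment of length $\rho$ parallel to $e$ in a set of measure at most $2t/r$. Fubini's theorem completes the proof. ∎

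**Theorem 5.2.** *Let $\Omega$ be as above, and let $g\ge0$ be bounded and vanish off $\Omega$. Then every $u\in K_n$ satisfies*

$$\int_{\mathbb T^m\setminus\Omega}u\lesssim\frac{\|g\|_\infty}{n^2}.$$

*Proof.* It suffices to find $q\in\mathcal T_n$ with

$$q\ge0,\qquad q\gtrsim1\ \text{ off }\Omega,\qquad\int_\Omega q\lesssim n^{-2},$$

because $\int qu=\int qg$. For bounded $n$ take $q=1$.

For a large integer $l$, define an algebraic polynomial $P$ of degree $(l-1)(m+2)$ by

$$P(r^2+4m\sin^2\vartheta)=\Big(\frac{\sin l\vartheta}{l\sin\vartheta}\Big)^{2m+4}.$$

Taking $\vartheta$ imaginary shows that $P\ge1$ on $[0,r^2]$. Taking $\vartheta$ real shows that $P\gtrsim1$ on $[r^2,r^2+l^{-2}]$, and that

$$0\le P(r^2+t)\lesssim(1+l^2t)^{-m-2},\qquad0\le t\le4m.$$

Put

$$q(x)=l^{m+1}\int_ZP(D(x-z))\,dz.$$

We can choose $l\asymp n$ so that $q\in\mathcal T_n$. Clearly $q\ge0$, and Lemma 5.1(1) with $t=l^{-2}$ gives $q\gtrsim1$ off $\Omega$. By Lemma 5.1(2) and a dyadic decomposition,

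$$\int_\Omega q\lesssim l^{m+1}\sum_{i\ge0}2^{-i(m+2)}(2^il^{-2})^{(m+3)/2}\lesssim l^{-2}.\qquad∎$$

Let $\mathcal G_R$ be the class of all functions $g=f\chi_\Omega$, where $\Omega$ is as above and

$$0\le f\in W_2^1(\mathbb T^m),\qquad\|f\|_\infty+\|\nabla f\|\le1.$$

**Theorem 5.3.** *The following statements hold:*

(1) *$\|g-g_n\|\lesssim1/n$ for all $g\in\mathcal G_R$.*

(2) *Every map $L:\mathcal T_n\to L_2$ satisfies $\sup_{g\in\mathcal G_R}\|g-L(S_ng)\|\gtrsim1/n$.*

(3) *If $L$ is linear, this supremum is $\gtrsim n^{-1/2}$.*

*Proof.* (1) Convolution of $f$ with a Jackson kernel gives $p\in\mathcal T_n$ with $0\le p\le1$ and $\|f-p\|\lesssim1/n$. By (2.1.2) and Theorem 5.2,

$$\|g-g_n\|^2\le\int_\Omega(f-p)(g-g_n)+\int_{\mathbb T^m\setminus\Omega}p\,g_n\lesssim\frac{\|g-g_n\|}n+\frac1{n^2}.$$

This implies (1).

(2) Choose an integer $l\asymp n$ with $le_1\notin n\Lambda$. For a small fixed $c>0$, the two functions $1/4\pm(c/l)\cos lx_1$ belong to $\mathcal G_R$. They have the same data, and their distance is of order $1/n$.

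(3) Let $g$ be the indicator of $\{|x_1|\le\pi/2\}$. All its translates $g^y$ belong to $\mathcal G_R$. The $L_2$-valued function $y\mapsto L(S_ng^y)$ is a trigonometric polynomial with frequencies in $n\Lambda$. By Parseval's formula in $y$, the mean of $\|g^y-L(S_ng^y)\|^2$ is at least $\|g-S_ng\|^2$, which is of order $1/n$. ∎

## References

1. D. Batenkov and Y. Yomdin, Algebraic Fourier reconstruction of piecewise smooth functions, *Math. Comp.* **81** (2012), 277–318.
2. A. Ben-Tal, J. M. Borwein, and M. Teboulle, A dual approach to multidimensional $L_p$ spectral estimation problems, *SIAM J. Control Optim.* **26** (1988), 985–996.
3. J. M. Borwein and A. S. Lewis, On the convergence of moment problems, *Trans. Amer. Math. Soc.* **325** (1991), 249–271.
4. C. K. Chui, F. Deutsch, and J. D. Ward, Constrained best approximation in Hilbert space, II, *J. Approx. Theory* **71** (1992), 213–238.
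5. D. L. Donoho, I. M. Johnstone, J. C. Hoch, and A. S. Stern, Maximum entropy and the nearly black object, *J. Roy. Statist. Soc. Ser. B* **54** (1992), 41–81.
6. B. K. Goodrich and A. Steinhardt, $L_2$ spectral estimation, *SIAM J. Appl. Math.* **46** (1986), 417–428.
7. D. Henrion, J. B. Lasserre, and M. Mevissen, Mean squared error minimization for inverse moment problems, *Appl. Math. Optim.* **70** (2014), 83–110.
8. L. Hörmander, "An Introduction to Complex Analysis in Several Variables," 3rd ed., North-Holland, Amsterdam, 1990.
9. M. Klimek, "Pluripotential Theory," Oxford Univ. Press, Oxford, 1991.
10. J. B. Lasserre and E. Pauwels, The empirical Christoffel function with applications in data analysis, *Adv. Comput. Math.* **45** (2019), 1439–1468.
11. A. S. Lewis, Superresolution in the Markov moment problem, *J. Math. Anal. Appl.* **197** (1996), 774–780.
12. C. A. Micchelli, P. W. Smith, J. Swetits, and J. D. Ward, Constrained $L_p$ approximation, *Constr. Approx.* **1** (1985), 93–102.
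13. V. I. Morgenshtern and E. J. Candès, Super-resolution of positive sources: The discrete setup, *SIAM J. Imaging Sci.* **9** (2016), 412–444.
14. A. Neubauer, Tikhonov-regularization of ill-posed linear operator equations on closed convex sets, *J. Approx. Theory* **53** (1988), 304–320.
15. V. Totik, Metric properties of harmonic measures, *Mem. Amer. Math. Soc.* **184** (2006), No. 867.
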